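\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\myparagraph}[1]{\vspace{6pt}\noindent\textbf{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Localization of entropic Wasserstein barycenters\\ on random geometric graphs of low degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein barycenters (WB) on a manifold can be computed on a random geometric graph, with hop counts in place of geodesic distances. They are known to be consistent when the supports and the entropic regularization $\epsilon$ are fixed. We show that they \emph{localize} when all $N$ vertices are available and $\epsilon$ is small. We consider closed manifolds of dimension $k\geq2$, costs that are a power $p>1$ of the hop count, and mean degrees between any supercritical constant and $(\log N)^\alpha$ with $\alpha<(k+1)/2$. If $\epsilon\leq h/\log N$, where $h$ is the connection radius, then almost all the mass that moves a macroscopic distance lands on $O(N^{1-c})$ vertices. On surfaces this persists up to $\epsilon=h^{1-c}$. The result holds with high probability for all inputs and all minimizers at once. If moreover $p\geq2$, the inputs have separated supports and $\epsilon\geq h^{2-\delta}$ for a fixed $\delta>0$, then the $\ell^1$ distance between the hop-count and geodesic barycenters tends to its maximal value $2$. The proof uses a power-law coalescence bound for shortest paths that is uniform over their sources.
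\end{abstract}

\section{Introduction}

Wasserstein barycenters \cite{AC} average probability measures while respecting the geometry of the underlying space. One reason for their use in shape processing \cite{Solomon} is that a barycenter of densities is again a density, in Euclidean space \cite{AC} and on compact manifolds \cite{KP}. In computations, the manifold is replaced by a graph, and the problem is regularized by an entropy with a small coefficient $\epsilon$ \cite{CD,PC}.

Theveneau and Keriven \cite{TK} asked whether such barycenters reflect the manifold. On random geometric graphs, they proved that the weights computed with hop counts converge to those computed with geodesic distances. Their supports are fixed, and their constant is exponential in $1/\epsilon$. To approximate a continuous barycenter, however, the support must fill the manifold and $\epsilon$ must tend to zero. They left this passage to the continuum open.

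In this paper we show that, on graphs of low degree, the weights then behave very differently from the continuous density. For small $\epsilon$, the moving mass collapses onto a polynomially small fraction of the vertices (Theorem~\ref{thm:main}). This happens at every supercritical bounded degree. It also happens at degrees between $\log N$ and $(\log N)^\alpha$, $\alpha<(k+1)/2$, a range that includes graphs covered by \cite{TK}. There the cost matrices converge uniformly, and yet the hop-count and geodesic barycenters can become mutually singular (Corollary~\ref{cor:sing}). The cause is the randomness of the graph: shortest paths merge into a few highways, and the dual potentials are left with too few degrees of freedom to spread the mass.

\myparagraph{Outline.} Sec.~\ref{sec:back} introduces the model. Sec.~\ref{sec:loc} states the localization theorem and sketches its proof. Sec.~\ref{sec:app} compares hop-count and geodesic barycenters. Complete proofs are in the Appendix.

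\myparagraph{Related Work.} Stability in the cost was studied in \cite{EN,Keriven} for entropic transport and in \cite{TK} for barycenters. Stability of barycenters in the inputs is treated in \cite{CDM}. Linear programming shows that \emph{some} unregularized barycenter has no more atoms than the inputs together \cite{ABM}. This says nothing about the other minimizers, nor about the entropic barycenter, which has full support.

Hop counts approximate geodesic distances when the degree grows faster than $\log N$ \cite{ACPV,DMPP,Keriven}. For uniform sampling they do so, up to a constant factor, down to the percolation threshold \cite{YCG,DGM}. Rates for a fixed intensity are given in \cite{dLV}.

The density of highways in first-passage percolation is a question of Hammersley and Welsh \cite{HW}. On $\mathbb Z^2$ it tends to zero \cite{AHH}, at a polynomial rate \cite{DEP}. In every dimension, a qualitative statement is known for geodesics to hyperplanes \cite{BDH}. These results concern sources that are fixed in advance. Dual potentials depend on the graph, so we need a bound for all sources at once, and Lemma~\ref{lem:sources} provides one for every $k\geq2$. Our proof borrows several ideas. Small changes of measure along a path are used in \cite{NP,DEP}, and competition between growths of different speeds in \cite{HP}. Lemma~\ref{lem:ppz} adapts the satisfiability coding lemma of \cite{PPZ}.

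\myparagraph{Notations.} The closed ball is $B(x,t)$, and $B_t=B(0,t)\subset\mathbb R^k$. In a graph, a \emph{geodesic} is a path with the fewest edges. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-j})$ for every $j$. Constants may depend on the fixed parameters, never on $N$, $\epsilon$ or the inputs. We always assume that $N$ is large.

\section{Background on barycenters and random graphs}\label{sec:back}

Let $\M$ be a compact connected smooth submanifold of a Euclidean space, without boundary, of dimension $k\geq2$ and with geodesic distance $d$. Draw $N$ independent points from a positive Lipschitz density $\varphi$, and join two of them if their ambient distance is at most $h=h_N$. Let $\kappa_c$ be the critical intensity for percolation of the Poisson graph of radius $1$ in $\mathbb R^k$. We assume throughout that
\begin{equation}\label{eq:degree}
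Nh^k\min\varphi\geq\kappa_0,\qquad Nh^k\leq(\log N)^\alpha,\qquad\text{for fixed }\kappa_0>\kappa_c\text{ and }\alpha<\frac{k+1}2 .
\end{equation}
Let $V$ be the largest component and $SP$ the hop count on $V$. For a fixed $p>1$, the geodesic and hop-count costs on $V\times V$ are
\[
C(z,y)=d(z,y)^p,\qquad \tilde C(z,y)=(h\,SP(z,y))^p .
\]

Fix $S\geq2$ and positive weights $\lambda_1,\dots,\lambda_S$ with sum $1$. The \emph{inputs} are probability vectors $b_1,\dots,b_S$ on $V$. For $\epsilon\geq0$, the barycenter problem is
\begin{equation}\label{eq:wb}
\min\Big\{\sum_s\lambda_s\big(\langle T_s,C\rangle+\epsilon\langle T_s,\log T_s\rangle\big)\ :\ T_s\geq0,\ T_s\mathbf 1=a,\ T_s^\top\mathbf 1=b_s\Big\},
\end{equation}
over the vector $a$ and the plans $T_s$. We write $(a,T_s)$ for a minimizer, and $(\tilde a,\tilde T_s)$ for a minimizer with the cost $\tilde C$. For $\epsilon>0$ the minimizer is unique, and there are dual potentials such that \cite[Chap.~9]{PC}
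\begin{equation}\label{eq:dual}
T_s(z,y)=e^{(f_s(z)+g_s(y)-C(z,y))/\epsilon}\quad(y\in\operatorname{supp}b_s),\qquad\sum_s\lambda_sf_s=0 .
\end{equation}
Summing over $y$ and taking the weighted geometric mean over $s$ gives
\begin{equation}\label{eq:product}
a(z)=\prod_s\Big(\sum_ye^{(g_s(y)-C(z,y))/\epsilon}\Big)^{\lambda_s}.
\end{equation}

\section{Localization of Wasserstein barycenters}\label{sec:loc}

For comparison, we first record what uniform closeness of the costs does give. Both arguments are standard.

\begin{prop}\label{prop:cons}
(i) For $\epsilon>0$, we have $\|a-\tilde a\|_1\leq\|C-\tilde C\|_\infty/\epsilon$.

(ii) Suppose that $\|C-\tilde C\|_\infty\to0$, that $\epsilon\log N\to0$, that $V$ becomes dense in $\M$, and that $b_s\to\nu_s$ weakly. Then every weak limit point of $a$ or $\tilde a$ is a barycenter of the $\nu_s$ on $\M$.
\end{prop}

Our main result describes the weights in a range of $\epsilon$ where (i) is silent. For $c>0$, put
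\[
\epsilon_N=h^{1-c}\quad\text{if }k=2,\qquad\epsilon_N=h/\log N\quad\text{if }k\geq3 .
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:degree} and $p>1$. Fix $\sigma>0$ and $\gamma\in(0,1)$. There is $c\in(0,1)$ such that the following holds w.o.p., simultaneously for all inputs and all $0\leq\epsilon\leq\epsilon_N$. There is a set $A\subset V$ with
\begin{equation}\label{eq:thin}
|A\cap B(x,t)|\leq N^{1-c}\,t^k\qquad\text{for all }x\in\M\text{ and }t\geq h^{1-\gamma},
\end{equation}
such that every minimizer for the hop-count cost satisfies
\begin{equation}\label{eq:mass}
\sum_{z\notin A}\ \sum_{y:\,d(z,y)\geq\sigma}\tilde T_s(z,y)\leq\frac1N\qquad\text{for all }s .
\end{equation}
For $\epsilon=0$ these sums vanish.
\end{theorem}

Call the inputs \emph{$\sigma$-separated} if every point of $\M$ is at distance at least $\sigma$ from one of their supports. In that case $\tilde a(A)\geq1-S/N$, while $|A|=O(N^{1-c})$. The inputs may depend on the graph, and they may be atomic or diffuse. Some restriction to moving mass is necessary, since equal inputs are their own unregularized barycenter.

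The randomness of the graph is essential. On $\mathbb Z^k$, with $p=2$ and equal weights, a measure and its translate by $2v$ have the translate by $v$ as a barycenter. Nor is the effect due to the rounding of distances to integers. On surfaces the theorem covers $\epsilon=h^{1-c}$, where by \eqref{eq:product} the weights of adjacent vertices have ratio $1+o(1)$.

\myparagraph{Sketch of proof.}
By duality, the barycenter lives near the minimum of a sum of $S$ functions of the form $\min_y\{\tilde C(\cdot,y)-g_s(y)\}$. We show that \emph{no} choice of the $g_s$ makes this sum nearly minimal at many vertices that move mass.

The question is local. Let $\omega$ be a Poisson process in $\mathbb R^k$ of intensity $\kappa$, where $\kappa_0\leq\kappa=O((\log N)^\alpha)$, and join points at distance at most $1$. Let $D$ be the hop count and $\Cl$ the infinite component. All estimates are uniform in $\kappa$. We use the scales
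\[
r=m^2,\qquad\tau=m^{4k+6},\qquad L=\tau^{2k+4},\qquad n=L^{20},
\]
where the even integer $m$ is of the order of a small fixed power of $N$, with $n\leq\sqrt N$. A \emph{distance function} is a function $F(z)=\min_{y\in Y}\{\beta(y)+D(y,z)\}$, where $Y\subset\Cl\setminus B_{3L}$ is finite and nonempty and $\beta$ is integer-valued.

A distance function can be recovered from one level set in $\tau$, that is, from about $L^k/\tau$ vertices. Coalescence saves a further factor $m$.

\begin{lemma}\label{lem:sources}
W.o.p., every distance function $F$ admits a set $\Sigma\subset\Cl\cap B_{2L}$ with $|\Sigma|\leq N^{o(1)}L^k/(m\tau)$ and the following property. For every $z\in\Cl\cap B_L$ there is $v\in\Sigma$ such that
\[
F(z)-F(v)=D(v,z)\in[\tau,2\tau).
\]
\end{lemma}

To prove it, we run a breadth-first search and add rare shortcuts near the descendants of one vertex. If these descendants are few, the law of the graph barely changes. If they also survive, they get ahead and capture a large region. There is no room for this to happen often.

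Next, a shortcut placed before a near-minimizer would lower the minimum. The probability that many such shortcuts are all missing is exponentially small. Thanks to the factor $m$, it is small enough for a union bound over the descriptions given by Lemma~\ref{lem:sources}.

\begin{lemma}\label{lem:minima}
Let $K=m^{1/200}$ if $k=2$, and let $K$ be any constant if $k\geq3$. W.o.p., for all distance functions $F_1,\dots,F_S$ and all $w_s\geq0$ with $\max_sw_s=1$, the function $\sum_sw_sF_s$ on $\Cl\cap B_L$ is within $K$ of its minimum at no more than $L^k/\sqrt m$ vertices.
\end{lemma}

It remains to linearize the cost. A \emph{potential} is a finite minimum
\[
u(z)=\min_i\{\beta_i+w_iD(y_i,z)\},\qquad y_i\in\Cl\cap(B_{3n}\setminus B_{3n-1}),\quad\beta_i\in\mathbb R,
\]
whose \emph{slopes} $w_i$ lie between $0$ and a fixed power of $\log N$. Cover $B_n$ by a grid of cubes $Q$ of diameter $L$, and let $B_Q$ be the ball of radius $L$ with the same center as $Q$.

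\begin{lemma}\label{lem:slopes}
W.o.p., for every potential $u$ and all but a fraction $1/L$ of the cubes $Q$, there are $w\geq0$, $\beta\in\mathbb R$ and a distance function $F$, relative to the center of $Q$, such that
\[
|u-wF-\beta|\leq1+w\quad\text{on }\Cl\cap B_Q .
\]
Moreover, $|w_i-w|\leq L^{-3}$ for every term that comes within $L$ of $u$ somewhere on $\Cl\cap B_Q$.
\end{lemma}

The theorem follows by applying the last two lemmas in small patches of $\M$.

\section{Application: hop counts versus geodesics}\label{sec:app}

The exact cost produces no such concentration. For $p\geq2$ it is semiconcave, so \eqref{eq:product} spreads $a$ over distances of order $\sqrt\epsilon$. By \eqref{eq:thin}, the geodesic barycenter then misses the set $A$.

\begin{corollary}\label{cor:sing}
In Theorem~\ref{thm:main}, let $p\geq2$ and $\gamma<1/2$. W.o.p., for all inputs and all $h^{2-2\gamma}\leq\epsilon\leq\epsilon_N$,
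\[
\|a-\tilde a\|_1\geq2\max_s\sum_{d(z,y)\geq\sigma}\tilde T_s(z,y)-N^{-c/2}.
\]
If the inputs are $\sigma$-separated, then $\|a-\tilde a\|_1\geq2-N^{-c/2}$.
\end{corollary}

The proof is unchanged if $d$ is multiplied by a constant, as is natural at bounded degree \cite{DGM}.

Consider now the degrees $\log N\ll Nh^k\leq(\log N)^\alpha$. With high probability, $\|C-\tilde C\|_\infty$ is then of order at most $\delta_N=h+(\log N/(Nh^k))^{1/k}$, which tends to zero \cite{ACPV,Keriven}. Take $p\geq2$ and separated inputs. The error $\|a-\tilde a\|_1$ tends to $0$ if $\epsilon\gg\delta_N$, and to $2$ in the range of Corollary~\ref{cor:sing}. In the latter range, if the inputs converge to measures with a unique barycenter, both $a$ and $\tilde a$ still converge weakly to it.

\section{Conclusion}

Under \eqref{eq:degree}, weakly regularized hop-count barycenters put their moving mass on a polynomially small part of the graph. They can approximate the continuous barycenter as measures, but their weights should not be read as a density. We have not optimized $c$, which is very small. We have also not located the transition, which on surfaces lies between $h^{1-c}$ and $\delta_N$ in the regime just discussed. Denser graphs, and $\epsilon>h/\log N$ in dimension $k\geq3$, are not covered.

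\appendix
\section{Proofs}

\subsection{Proof of Prop.~\ref{prop:cons}}

\begin{proof}
(i) Use \eqref{eq:dual} for both costs. The marginal constraints cancel the potentials, so
\[
\epsilon\sum_s\lambda_s\langle\log T_s-\log\tilde T_s,T_s-\tilde T_s\rangle=\sum_s\lambda_s\langle\tilde C-C,T_s-\tilde T_s\rangle .
\]
Let $X=\sum_s\lambda_s\|T_s-\tilde T_s\|_1$, which is at least $\|a-\tilde a\|_1$. The left side is at least $\epsilon X^2$ by the inequalities of Pinsker and Jensen. The right side is at most $\|C-\tilde C\|_\infty X$.

(ii) The entropy of a plan lies in $[0,2\log N]$. Hence $a$ and $\tilde a$ minimize the unregularized geodesic functional among measures on $V$, up to $2\|C-\tilde C\|_\infty+2\epsilon\log N$. This functional is jointly weakly continuous in the barycenter and the inputs, and measures on $V$ approximate every measure on $\M$.
\end{proof}

\subsection{Preliminaries}

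The first two lemmas are of a standard kind. We include them because we need uniformity in $\kappa$.

\begin{lemma}\label{lem:conn}
There is $\ell_0=(\log N)^{O(1)}$ such that, w.o.p., the following hold in $B_N$. Unit balls contain at most $\ell_0$ vertices. Every point is within $\ell_0$ of $\Cl$. All other components have diameter at most $\ell_0$. On $\Cl$, we have $D(x,y)\leq\ell_0(1+|x-y|)$.

The same holds on $\M$, with $V$, $SP$, $d/h$ in place of $\Cl$, $D$, $|\cdot|$, whether the number of points is $N$ or Poisson with mean $N$.
\end{lemma}

\begin{proof}
The first claim is a Poisson tail bound. For the others we use \cite[Lemma 13]{DGM}, a uniform version of \cite[Prop.~10.13]{Penrose}. It states the following. Fix $\kappa_1>\kappa_c$ and $\eta\in(0,1)$. Take a Poisson process on $[-t,t]^k$ of intensity at least $\kappa_1$, and join points within distance $1$ for a metric lying between $\frac12|\cdot|$ and $|\cdot|$. Then exactly one component has diameter at least $\eta t$, except with probability $O(t^ke^{-c't})$, where $c'>0$ depends only on $k,\kappa_1,\eta$.

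Let $t=\log^2N$. Around each point of a unit net, apply this to the cube of half-side $t$ with threshold $t/2$, and to the cube of half-side $3kt$ with threshold $t/4$. On $\M$, use normal coordinates dilated by slightly more than $1/h$, which \eqref{eq:degree} allows. The large components of neighboring small cubes are joined inside a large cube, so they all belong to one component. A vertex whose component has diameter much larger than $t$ lies in the large component of the nearest small cube. Each large cube contains $(\log N)^{O(1)}$ vertices, which gives the bound on distances.

Finally, conditioning on exactly $N$ points multiplies failure probabilities by $O(\sqrt N)$.
\end{proof}

\begin{lemma}\label{lem:shape}
There is a deterministic $\mu\in[1,2\ell_0^2]$ such that, w.o.p.,
\[
\big|D(x,y)-\mu|x-y|\big|\leq(\log N)^{O(1)}\sqrt{1+|x-y|}\qquad\text{for all }x,y\in\Cl\cap B_{5n}.
\]
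\end{lemma}

\begin{proof}
As in \cite{GM,dLV}, we allow expensive jumps. For $x,y\in\mathbb R^k$, let $D^*(x,y)$ be the least cost of a finite sequence from $x$ to $y$, where an edge costs $1$ and any other step of length $t$ costs $\ell_0^2(1+t)$. Consider an excursion between two vertices of $\Cl$ with jumps of lengths $t_1,\dots,t_j$. By Lemma~\ref{lem:conn}, its displacement is at most $\sum t_i+(j-1)\ell_0$, so a path in $\Cl$ costs no more. Thus w.o.p. $D^*=D$ on $\Cl\cap B_{6n}$.

An optimal sequence uses $O(\ell_0^2(1+|x-y|))$ vertices. It uses $O(1)$ of them in each unit cube, since adjacent ones must be consecutive. Changing $\omega$ in $j$ of the cubes it visits therefore increases $D^*$ by $O(j\ell_0^2)$, whatever happens elsewhere. By Talagrand's convex distance inequality \cite[Thm.~4.1.1]{Tal}, $D^*(x,y)$ has Gaussian tails around its median, at scale $O(\ell_0^3\sqrt{1+|x-y|})$. By isotropy, this median is a function $M(|x-y|)$. Moving an endpoint by at most $1$ changes $D^*$ by at most $2\ell_0^2$. A union bound now gives, w.o.p.,
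\[
|D^*(x,y)-M(|x-y|)|\leq(\log N)^{O(1)}\sqrt{1+|x-y|}\qquad\text{on }B_N .
\]

Take $x=-y$ with $|x-y|=t+t'\leq10n$. A geodesic between the vertices of $\Cl$ nearest to $x$ and $y$ passes at distance $t+O(\ell_0)$ from $x$, and later at distance $t'+O(\ell_0)$ from $y$. Together with the triangle inequality, this yields the deterministic bound
\[
|M(t+t')-M(t)-M(t')|\leq(\log N)^{O(1)}\sqrt{1+t+t'} .
\]
Let $\mu=M(10n)/(10n)$. Repeated halving gives $|M(t)-\mu t|\leq(\log N)^{O(1)}\sqrt{1+t}$ for $t=2^{-j}10n$. Binary expansion extends this to all $t\leq10n$.
\end{proof}

\myparagraph{Chains.} We split $\omega$ into independent pieces that can serve as shortcuts. Fix an integer $K_0\geq1$, to be chosen in Sec.~\ref{sec:minima}. For a small constant $c_1>0$, let
\[
\theta=c_1\kappa^{-2/(k+1)},\qquad R=\lceil(K_0+5)/\theta\rceil .
\]
Every point is within $1/2$ of the lattice $\Lambda=k^{-1/2}\mathbb Z^k$. For each ordered pair $x',y'\in\Lambda$ with $|x'-y'|\leq R+1$, cut $[x',y']$ into $\lceil|x'-y'|\rceil+1$ equal parts. Put a ball of radius $1/(2R+4)$ at every division point, endpoints included. These balls form a \emph{chain}.

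Give each ball of each chain its own independent Poisson process of intensity $R^{-O(1)}$, small enough that the intensities sum to less than $\kappa_0$ everywhere. We realize $\omega$ as the union of these processes and an independent Poisson \emph{background}.

A chain is \emph{complete} if the processes of all its balls are nonempty. Chain $i$ is complete with probability $q_i\geq e^{-O(R\log R)}$. This is $N^{-o(1)}$ because $\alpha<(k+1)/2$. To \emph{complete} a chain means to replace each of its empty processes by an independent copy conditioned to be nonempty. This only adds points, and the resulting law has density $\mathbf 1_{\rm complete}/q_i$. A complete chain joins any vertices $x,y$ within $1/2$ of $x',y'$ in at most $|x-y|+5$ hops.

From now on, $\ell=N^{o(1)}$ is an integer larger than every $1/q_i$, than $R\lceil\log^2N\rceil$, than the bound on slopes, and than $\mu$ and the polylogarithmic factors in Lemmas~\ref{lem:conn} and~\ref{lem:shape}. We write $X\preceq Y$ for $X\leq\ell^{O(1)}Y$.

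\begin{lemma}\label{lem:short}
W.o.p., every geodesic of $\ell$ steps starting in $B_{5n}$ has a subpath of $R$ steps that some chain, once complete, replaces by at most $R-K_0$ steps.
\end{lemma}

\begin{proof}
It suffices to find $R$ consecutive steps with displacement at most $R(1-\theta)$. Call steps $\xi_1,\dots,\xi_R\in B_1$ \emph{straight} if $|\sum\xi_i|>R(1-\theta)$. In that case $\sum(1-\xi_i\cdot e)\leq2\theta R$ for some $e$ in a fixed $\sqrt\theta$-net of the unit sphere, which has $O(R^k)$ elements. Moreover,
\[
\int_{B_1}\exp\big(-(1-\xi\cdot e)/\theta\big)\,d\xi=O(\theta^{(k+1)/2}).
\]
Hence $\kappa^R$ times the volume of straight sequences is at most $O(R^k)\,O(\kappa\theta^{(k+1)/2})^R\leq1/2$, if $c_1$ is small. By the Mecke formula, the expected number of self-avoiding paths from $B_{5n}$ made of $j$ straight blocks is $O(\kappa n^k2^{-j})$. Take $j=\lceil\log^2N\rceil$.
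\end{proof}

We call such a chain a \emph{shortcut}. Disjoint pieces of one geodesic have distinct shortcuts, because the corresponding subpaths start at non-adjacent vertices. We say that $\omega$ is \emph{regular} if it satisfies the conclusions of Lemmas~\ref{lem:conn}--\ref{lem:short}.

\begin{lemma}\label{lem:tilt}
Explore $\omega$ in finitely many steps. Each step reveals a chain or a region of the background, chosen according to what has been seen. Just before revealing chain $i$, choose $\delta_i\in[0,1]$, in such a way that always $\sum\delta_i^2\leq2\ell^{-4}$. Afterwards, complete each chain $i$ independently with probability $\delta_i$, and call the result $\omega^+$. Then for every event $\mathcal E$,
\[
\PP(\omega^+\in\mathcal E)\leq e\,\PP(\omega\in\mathcal E)+e^{2-\ell}.
\]
This also holds conditionally on an initial part of the exploration in which all $\delta_i=0$.
\end{lemma}

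\begin{proof}
Draw the modified content of each chain at the moment it is revealed. Given the past, this content has density $Z_i=1+\delta_i(\mathbf 1_{\rm complete}/q_i-1)$ with respect to the original law. Define a second law $\mathbb Q$ as follows. Draw the modified content from the original law, then the unmodified content from its conditional law given the modified one, and continue the exploration with the latter. Under $\mathbb Q$, each piece of $\omega^+$ is fresh when it is revealed, so $\omega^+$ has the law of $\omega$. Moreover, $d\PP/d\mathbb Q=Z:=\prod Z_i$.

Under $\mathbb Q$, the $Z_i-1$ are martingale differences bounded by $\ell\delta_i$. Hoeffding's lemma gives $\EE_{\mathbb Q}Z^\ell\leq\EE_{\mathbb Q}\exp(\ell\sum(Z_i-1))\leq e$. Therefore
\begin{equation}\label{eq:Z}
\PP(Z>e)\leq e^{1-\ell}\,\EE_{\mathbb Q}Z^\ell\leq e^{2-\ell},
\end{equation}
and the claim follows by splitting according to whether $Z\leq e$.
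\end{proof}

\subsection{Proof of Lemma~\ref{lem:sources}}

\begin{proof}
\emph{Step 1: the exploration.} Let $\partial=\omega\cap(B_{3L+1}\setminus B_{3L})$. For $\beta:\partial\to\{0,\dots,L^2,\infty\}$, set $F(z)=\min_{y\in\partial}\{\beta(y)+D(y,z)\}$. Suppose that $\omega$ is regular. Then every distance function agrees on $\Cl\cap B_{3L}$, up to an additive integer, with such an $F$ whose finite data are at most $L^2/2$. Indeed, it suffices to use its own values on $\partial$. There are at most $\exp(\ell^{O(1)}L^{k-1})$ choices of $\beta$.

Reveal the background in this shell and all chains that meet the shell, and then fix $\beta$. At step $t=0,1,\dots$, reveal the background in the unit balls around the vertices with $F=t$, and all chains that meet these balls. Let $\F_t$ be the information available before step $t$. It determines the vertices with $F\leq t$. Given $\F_t$, the unrevealed pieces are independent and have their original laws.

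The \emph{parent} of a vertex of $B_{3L}$ with finite $F$ is its nearest neighbor on which $F$ is smaller by one. Ancestral lines are geodesics, and each vertex counts as its own descendant. A \emph{root} is a vertex $v\in B_{2L}$ such that $t_0=F(v)$ is a multiple of $\tau$. Relative to $v$, the \emph{age} of $z$ is $F(z)-t_0$. The root is \emph{long} if it has a descendant of age $\tau$. It is \emph{thin} if it has at most $mr$ descendants of age less than $r$, and at most $m\tau$ of age less than $\tau$.

The set $\Sigma$ of long roots has the covering property in the lemma, so we must bound its size. Adding a suitable integer in $[0,\tau)$ to $\beta$, we can ensure that at most a fraction $r/\tau$ of the vertices of $B_{3L}$ have $F\bmod\tau<r$. There are $\preceq L^k$ vertices in $B_{3L}$, so $\preceq L^k/(m\tau)$ roots fail to be thin. It remains to prove the same bound for long thin roots, simultaneously for all $\beta$.

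\smallskip
\emph{Step 2: helping one root.} Let $\mathcal E_v$ be the event that at least $\tau m^{2k+1}$ vertices with age in $[0,2\tau)$ descend from vertices of age $0$ in $B(v,3r)$. If $\omega$ is regular, a given vertex is counted for at most two values of $t_0$, and for $\preceq r^k=m^{2k}$ roots. Hence
\begin{equation}\label{eq:room}
\sum_v\mathbf 1_{\mathcal E_v}\preceq\frac{L^k}{m\tau}.
\end{equation}

Fix a root $v$. Call a chain \emph{active} if it is first revealed at a step $t\in[t_0,t_0+\tau)$, and is within distance $\ell^3$ of a descendant of $v$ with $F=t$. This is known before the chain is revealed. Put $J_1=\ell^{5k}mr$ and $J_2=\ell^{5k}m\tau$. Assign $\delta_i=\ell^{-2}J_1^{-1/2}$ to the first $J_1$ active chains with $t<t_0+r$. Assign $\delta_i=\ell^{-2}J_2^{-1/2}$ to the first $J_2$ with $t\geq t_0+r$. All other chains get $\delta_i=0$. If $v$ is thin, neither cap is exceeded.

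Let $\omega^+$ be the configuration of Lemma~\ref{lem:tilt}, and define $F^+$ from $\omega^+$ and the same $\beta$. Then $F^+\leq F$. No added point is adjacent to a vertex with $F<t_0$, so the two searches agree up to level $t_0$. Define the event
\[
\mathcal G_v=\big\{\PP(\omega^+\in\mathcal E_v\mid\F_{t_0+2\tau})\geq1/2\big\}.
\]
Markov's inequality and Lemma~\ref{lem:tilt} give
\begin{equation}\label{eq:compare}
\PP(\mathcal G_v\mid\F_{t_0})\leq6\,\PP(\mathcal E_v\mid\F_{t_0})+2e^{2-\ell}.
\end{equation}

\smallskip
\emph{Step 3: if $\omega$ is regular and $v$ is long and thin, then $\mathcal G_v$ occurs.} All vertices with finite $F$ in $B(v,3\tau)$ are connected to the distant shell, so they belong to $\Cl$.

We first check that shortcuts are active. Consider a shortcut of a subpath that starts at a descendant $x$ of $v$ with age in $[\ell^2,\tau)$. It is revealed at some step $t\leq F(x)$, by a vertex $x'$ with $F(x')=t$ and $|x-x'|\leq R+4$. Then $D(x,x')\leq\ell^2$, so $t\geq F(x)-\ell^2\geq t_0$. The ancestor of $x$ at level $t$ is a descendant of $v$ within $\ell^2+1$ of the chain, which is therefore active.

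Call $F-F^+$ the \emph{lead} of a vertex of $\omega$. It does not decrease from parent to child, and it grows by at least one across each completed shortcut. The line from $v$ to any descendant of age $r$ has at least $r/(2\ell)$ disjoint active shortcuts. The line to a fixed descendant of age $\tau$ has at least $\tau/(4\ell)$ of them before age $\tau/2$. The expected numbers of completed ones are at least
\[
\ell^{-O(1)}\sqrt{r/m}=\ell^{-O(1)}m^{1/2}\qquad\text{and}\qquad\ell^{-O(1)}\sqrt{\tau/m}=\ell^{-O(1)}m^{2k+5/2},
\]
respectively. Set $G=m^{2k+2}$. By Chernoff's bound and a union bound, the following both hold with probability at least $1/2$ over the completions:
\begin{itemize}
\item[(a)] every descendant of $v$ with age at least $r$ has lead greater than $2\ell^5$;
\item[(b)] on the fixed line, the vertices with age in $[\tau/2,\tau]$ have lead at least $G$.
\end{itemize}

We show that (a) and (b) imply $\omega^+\in\mathcal E_v$. The lead is $2$-Lipschitz for $D$. So every vertex at graph distance less than $G/2$ from the piece of line in (b) has positive lead, and its age in $\omega^+$ lies in $[0,2\tau)$. Among these graph balls, at least $\tau/(2G)$ are disjoint. Each contains at least $\ell^{-O(1)}G^k$ vertices by Lemma~\ref{lem:conn}. Since $k\geq2$, we have found at least $\tau m^{2k+1}$ vertices.

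Let $z$ be one of them. Its lead is positive, so its ancestral line in $\omega^+$ contains an added point. Let $x$ be the vertex just before the first added point. Then $x$ has lead $0$, and its age lies in $[0,2\tau)$. As $x$ is adjacent to an active chain, it is within distance $2\ell^3$ of a descendant $y$ of $v$ with age less than $\tau$. Thus $D(x,y)\leq\ell^5$, and $y$ has lead at most $2\ell^5$. By (a), $y$ has age less than $r$. Hence both the age of $x$ and $|x-v|$ are at most $r+\ell^5$. So the ancestor of $z$ of age $0$ in $\omega^+$ lies in $B(v,3r)$, as required.

We used regularity only for vertices with $F<t_0+2\tau$ and for paths through such vertices. All of these are revealed in $\F_{t_0+2\tau}$. The implication therefore holds for every value of the unrevealed part of $\omega$, which proves that $\mathcal G_v$ occurs.

\smallskip
\emph{Step 4: all $\beta$ at once.} Let $Y_v=\mathbf 1_{\mathcal G_v}-6\cdot\mathbf 1_{\mathcal E_v}-2e^{2-\ell}$. This variable is $\F_{t_0+2\tau}$-measurable, and $\EE[Y_v\mid\F_{t_0}]\leq0$ by \eqref{eq:compare}. The search advances by at most one unit per step. So, given $\F_{t_0}$, the variable $Y_v$ depends only on the unrevealed pieces within distance $O(\tau)$ of $v$.

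Group the roots into blocks, according to $t_0$ and to the cube of side $\tau$ that contains them. Discard blocks with more than $\ell^{O(1)}\tau^k$ roots, and keep only the first $\ell^{O(1)}L^k$ nonempty blocks. These choices are predictable, and they discard nothing if $\omega$ is regular. Split the blocks into $O(1)$ classes, each with a fixed parity of $t_0/\tau$ and with well-separated cubes. Within a class, blocks with the same $t_0$ are independent given $\F_{t_0}$, and their sums are determined by the next value of $t_0$. The Azuma--Hoeffding inequality in each class gives
\[
\PP\Big(\omega\text{ is regular and }\sum_vY_v>\frac{L^k}{m\tau}\ \Big|\ \F_0\Big)
\leq O(1)\exp\Big(-\frac{L^k}{\ell^{O(1)}m^2\tau^{2k+2}}\Big)\leq\exp(-\tau L^{k-1}).
\]
This survives the union bound over $\beta$. By \eqref{eq:room}, w.o.p. $\sum_v\mathbf 1_{\mathcal G_v}\preceq L^k/(m\tau)$ for every $\beta$. Step 3 completes the proof.
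\end{proof}

\subsection{Proof of Lemma~\ref{lem:minima}}\label{sec:minima}

Let $X_1,X_2,\dots$ be the contents of finitely many disjoint groups of chains, with laws $P_j$. Let $\Pi_j$ be sub-Markov kernels that only add points and satisfy $P_j\Pi_j\leq\ell P_j$. Let $\mathcal A$ be an event that is preserved by deleting points. Call $j$ \emph{critical} if there is a set $W\subset\omega$ of at most $J$ points such that
\[
\Pi_j\big(X_j,\{X^+:W\cup X^+\notin\mathcal A\}\big)\geq1/2 .
\]
Let $\nu(\omega)$ be the number of critical indices.

\begin{lemma}\label{lem:ppz}
For all $t>0$, we have $\PP(\omega\in\mathcal A,\ \nu(\omega)\geq t)\leq\exp\big(-t/(16\ell(J+1))\big)$.
\end{lemma}

\begin{proof}
Let $\eta=1/(2J+2)$. Independently for each $j$, couple $X_j$ with a subset $X_j^-$ through the joint law
\[
\tfrac\eta\ell\,P_j(dx^-)\Pi_j(x^-,dx)+\big(P_j-\tfrac\eta\ell P_j\Pi_j\big)(dx)\,\delta_x(dx^-).
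\]
Let $\omega^-$ be obtained from $\omega$ by replacing each $X_j$ with $X_j^-$.

The law of $X_j^-$ is at most $2P_j$. So, given $\omega^-$, the $X_j$ are independent, and their laws dominate the measures $\frac\eta{2\ell}\Pi_j(X_j^-,\cdot)$. Each index that is critical in $\omega^-$ then forces $\omega\notin\mathcal A$ with probability at least $\eta/(4\ell)$. Consequently,
\[
\EE\Big[\mathbf 1_{\mathcal A}(\omega)\exp\big(\eta\,\nu(\omega^-)/(4\ell)\big)\Big]\leq1 .
\]
Given $\omega$, each group is changed with probability at most $\eta$. A critical index remains critical if neither its own group nor the groups meeting $W$ are changed. Hence $\EE[\nu(\omega^-)\mid\omega]\geq\nu(\omega)/2$. Conclude with Jensen's inequality given $\omega$, followed by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minima}]
\emph{Step 1: the groups.} We construct groups and kernels such that, w.o.p., every geodesic of $\rho$ steps in $B_{2L}$ has the following property: the kernel of some group within distance $O(\rho)$ shortens it by at least $K+2S+1$, with mass at least $1/2$.

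If $k\geq3$, take $K_0=\lceil K\rceil+2S+1$ and $\rho=\ell$. The groups are the single chains, and the kernels are the completions. Lemma~\ref{lem:short} gives the property.

If $k=2$, take $K_0=1$ and $\rho=\lfloor m^{1/13}\rfloor$. Let $z$ lie on a geodesic of $\rho$ steps from $x$ to $y$. Lemma~\ref{lem:shape} gives $|x-z|+|z-y|-|x-y|\preceq\sqrt\rho$. So the geodesic stays within $\rho^{4/5}$ of the segment $[x,y]$. For $x',y'\in\Lambda$ with $|x'-y'|\leq\rho+1$, form the group of all chains within $2\rho^{4/5}$ of $[x',y']$. It contains $J'\preceq\rho^{9/5}$ chains. Complete each of them with probability $\ell^{-2}/\sqrt{J'}$.

The geodesic has at least $\rho/(2\ell)$ disjoint shortcuts in one such group. On average, at least $\ell^{-O(1)}\rho^{1/10}$ of them are completed. With probability at least $3/4$, it is thus shortened by $\rho^{1/11}\geq K+2S+1$. The output of this operation has the density $Z$ from Lemma~\ref{lem:tilt}. Let $\Pi$ be the operation restricted to outputs with $Z\leq e$, so that $P\Pi\leq eP$. By \eqref{eq:Z} and Markov's inequality, w.o.p. the restriction removes mass at most $1/4$, for every group near $B_{2L}$. This gives the property. Each group shares a chain with $O(\rho^4)$ others, so the groups split into $O(\rho^4)$ families of disjoint groups. For $k\geq3$ there is a single family.

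\smallskip
\emph{Step 2: the codes.} Add integers to the $F_s$ so that they take values in $[0,L^2]$ on $\Cl\cap B_{2L}$. Let $U=\sum_sw_sF_s$, and let $H$ be the set of its $K$-near-minimizers on $\Cl\cap B_L$. Take the sets $\Sigma_s$ from Lemma~\ref{lem:sources}. The \emph{code} of these data consists of:
\begin{itemize}
\item for each $s$, the list of pairs $(\hat v,F_s(v))$ with $v\in\Sigma_s$, where $\hat v\in\Lambda$ is nearest to $v$;
\item the weights $\hat w_s$, obtained by rounding $w_s$ down to a multiple of $L^{-2}$;
\item the integer $u_0=\lfloor\min_{\Cl\cap B_L}U\rfloor-2S$.
\end{itemize}
The codes range over a deterministic set of size at most $\exp(\ell^{O(1)}L^k/(m\tau))$.

A configuration \emph{violates} a code if it has a vertex $z\in B_L$ with the following property. For each $s$, there are an entry $(\hat v_s,t_s)$ of the $s$-th list and a path of $l_s$ steps from a vertex in $B(\hat v_s,1/2)$ to $z$, and
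\[
\sum_s\hat w_s(t_s+l_s)<u_0 .
\]
Let $\mathcal A$ be the event that the code is not violated. It is preserved by deleting points. Apply Lemma~\ref{lem:ppz} with $J=2S\tau$, and take a union bound over codes and families. W.o.p., for every code that $\omega$ does not violate, each family has $\preceq L^k/m$ critical groups.

\smallskip
\emph{Step 3: conclusion.} The configuration $\omega$ does not violate the code of $(F_s,w_s)$. Indeed, a vertex in $B(\hat v,1/2)$ is equal or adjacent to $v$. So $t_s+l_s\geq F_s(z)-1$, and $\sum_s\hat w_s(t_s+l_s)\geq U(z)-2S\geq u_0$.

Let $z\in H$, and let $W$ be the union of the $S$ geodesics to $z$ given by Lemma~\ref{lem:sources}. For these paths,
\[
\sum_s\hat w_s(t_s+l_s)\leq U(z)<u_0+K+2S+1 .
\]
Apply Step 1 to the last $\rho$ steps of a path with $\hat w_s=1$. We obtain a critical group within distance $O(\rho)$ of $z$. A given group arises from $\preceq\rho^k$ vertices $z$. Therefore $|H|\preceq L^k/m$ if $k\geq3$, and $|H|\preceq\rho^6L^2/m$ if $k=2$. In both cases $|H|\leq L^k/\sqrt m$.
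\end{proof}

\subsection{Proof of Lemma~\ref{lem:slopes}}

\begin{proof}
Assume that $\omega$ is regular. Let $\psi_i(x)=\beta_i+\mu w_i|x-y_i|$ and $\psi=\min_i\psi_i$. On $B_{2n}$, each $\psi_i$ is $\ell^2$-Lipschitz and has Hessian bounded by $2\ell^2/n$. Let $I(x)$ be the set of terms that come within $L$ of $u$ somewhere on $\Cl\cap B(x,2L)$. For $x\in B_{n+L}$ and $i\in I(x)$, Lemma~\ref{lem:shape} gives $\psi_i(x)\leq\psi(x)+\ell^4\sqrt n$.

Let $t=n^{3/4}$, and let $e$ be a coordinate vector. Since $\psi\leq\psi_i$,
\[
\psi(x\pm te)\leq\psi(x)\pm t\,\partial_e\psi_i(x)+2\ell^4\sqrt n\qquad\text{for }i\in I(x).
\]
So the numbers $\partial_e\psi_i(x)$, $i\in I(x)$, lie in an interval of length
\[
t^{-1}\big(2\psi(x)-\psi(x+te)-\psi(x-te)+4\ell^4\sqrt n\big).
\]
When we integrate the second difference over $B_{n+L}$, it telescopes. What remains is a region of volume $O(tn^{k-1})$, on which the integrand is at most $\ell^2t$. The average length of the interval is therefore $\preceq n^{-1/4}=L^{-5}$.

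We have $|\nabla\psi_i|=\mu w_i$ and $\mu\geq1$. Hence the oscillation of the slopes over $I(x)$ also has average $\preceq L^{-5}$. By Markov's inequality, all but a fraction $1/L$ of the cubes $Q$ contain a point $x$ at which this oscillation is at most $L^{-3}$.

Consider such $Q$ and $x$, and note that $B_Q\subset B(x,2L)$. Let $w$ be the slope of a term of $I(x)$. On $\Cl\cap B_Q$, the function $u$ is the minimum of the terms in $I(x)$, and each $D(y_i,\cdot)$ oscillates by at most $L^2$. So we can replace each $w_i$ by $w$, after adjusting $\beta_i$, with an error of at most $1/L$. If $w=0$, this makes $u$ constant. If $w>0$, we round each new $\beta_i/w$ to an integer, with a further error of at most $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: the set $A$.} Take dual potentials $f_s,g_s$ for the cost $\tilde C$. For $\epsilon=0$, take any solution of the dual linear program, whose constraints are $f_s(z)+g_s(y)\leq\tilde C(z,y)$ and $\sum_s\lambda_sf_s=0$. Put
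\[
u_s(z)=\min_{y\in\operatorname{supp}b_s}\{\tilde C(z,y)-g_s(y)\},\qquad U=\sum_s\lambda_su_s .
\]
Let $A$ be the set of $z\in V$ for which there are $s$ and $y\in\operatorname{supp}b_s$ with
\begin{equation}\label{eq:A}
d(z,y)\geq\sigma,\qquad U(z)\leq4\epsilon\log N,\qquad\tilde C(z,y)-g_s(y)-u_s(z)\leq4\epsilon\log N .
\end{equation}

Suppose that $\epsilon=0$. Then $u_s\geq f_s$, so $U\geq0$. By complementary slackness, the last two conditions in \eqref{eq:A} hold on the support of every optimal plan. The sums in \eqref{eq:mass} therefore vanish.

Suppose that $\epsilon>0$. By \eqref{eq:dual} and \eqref{eq:product},
\[
e^{-U(z)/\epsilon}\leq\tilde a(z)\leq Ne^{-U(z)/\epsilon},\qquad
\tilde T_s(z,y)\leq\tilde a(z)\,e^{-(\tilde C(z,y)-g_s(y)-u_s(z))/\epsilon}.
\]
Again $U\geq0$, and the last two conditions in \eqref{eq:A} hold whenever $\tilde T_s(z,y)\geq N^{-3}$. There are at most $N^2$ pairs, which proves \eqref{eq:mass}.

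It remains to prove \eqref{eq:thin} for \emph{all} functions $g_s$ such that $U\geq0$. This is a property of the graph alone. As in Lemma~\ref{lem:conn}, we may assume that the number of points is Poisson.

\smallskip
\emph{Step 2: patches.} Choose the power of $N$ that defines $m$ so small that
\[
n^{k+2}\leq h^{-\gamma},\qquad n^3\leq h^{-\min(p-1,1)} .
\]
Take a maximal $nh/2$-separated subset of $\M$. Around each of its points $x$, use normal coordinates divided by $h$. The copies of $B_n$ cover $\M$.

On $B_{5n}$, the intensity is $\kappa(1+O(nh))$ with $\kappa=Nh^k\varphi(x)$, and ambient distances are distorted by a factor $1+O(n^2h^2)$. We can thus couple this patch with the homogeneous graph so that the expected number of differing vertices and edges is $\preceq n^{k+1}h=o(1/n)$. Call the patch \emph{good} if the two graphs agree on $B_{5n}$, if $\omega$ is regular, and if Lemma~\ref{lem:minima} holds around the center of every cube $Q$. A patch is bad with probability at most $1/n$.

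The patches split into $O(1)$ classes of disjoint ones, and the couplings within a class can be taken independent. A ball of radius $t\geq h^{1-\gamma}$ meets $O((t/nh)^k)$ patches, and $(t/nh)^k\geq n^2$. By Chernoff's bound and a covering argument, w.o.p. every such ball meets $O((t/nh)^k/n)$ bad patches. Each patch has $\preceq n^k$ vertices. We will show that in a good patch
\begin{equation}\label{eq:patch}
|A\cap B_n|\preceq n^k/\sqrt m .
\end{equation}
It follows that $|A\cap B(x,t)|\preceq(t/h)^k/\sqrt m$. Since $h^{-k}=O(N)$, this gives \eqref{eq:thin} for small $c$.

\smallskip
\emph{Step 3: a good patch.} By Lemma~\ref{lem:conn}, the sets $V$ and $\Cl$ agree in $B_{4n}$. By Lemma~\ref{lem:shape}, $D$-geodesics between vertices of $\Cl\cap B_{3n}$ stay in $B_{4n}$. Let $z\in V\cap B_{2n}$, and let $y\in V$ lie outside $B_{3n}$. Stopping a geodesic from $z$ to $y$ just before it leaves $B_{3n}$, we get
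\[
SP(z,y)=\min\big\{D(v,z)+SP(v,y)\ :\ v\in\Cl\cap(B_{3n}\setminus B_{3n-1})\big\}.
\]

Fix $z_0\in V\cap B_n$ and let $w_y=p\,(h\,SP(z_0,y))^{p-1}$. By Lemma~\ref{lem:conn}, $w_y$ is at most polylogarithmic, and $|SP(z,y)-SP(z_0,y)|\preceq n$. By Taylor's formula, $\tilde C(z,y)/h$ equals $w_ySP(z,y)$ plus a quantity independent of $z$, up to an error $\preceq n^2h^{\min(p-1,1)}=o(1)$. If instead $y\in B_{3n}$, then $\tilde C(z,y)/h=o(1)$, and we represent this term with slope zero.

Each $\lambda_su_s/h$ is therefore within $1$ of a potential $\hat u_s$ on $\Cl\cap B_{2n}$. Put $K_1=4\epsilon_Nh^{-1}\log N+2S$, which is less than $L$ if $c$ is small. Let $z\in A\cap B_n$. By \eqref{eq:A} and $U\geq0$, the vertex $z$ minimizes $\sum_s\hat u_s$ on $\Cl\cap B_{2n}$ up to $K_1$. Moreover, some $\hat u_s$ has a term within $K_1$ of $\hat u_s(z)$ whose slope is at least
\[
\sigma'=p(\sigma/2)^{p-1}\min_s\lambda_s .
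\]

Apply Lemma~\ref{lem:slopes} to each $\hat u_s$. The exceptional cubes contain $\preceq n^k/L$ vertices. Consider any other cube $Q$ that meets $A\cap B_n$. On $\Cl\cap B_Q$, each $\hat u_s$ is within $1+w_s$ of $w_sF_s$ plus a constant, and $\bar w=\max_sw_s\geq\sigma'/2$. So every vertex of $A\cap B_n\cap Q$ minimizes $\sum_s(w_s/\bar w)F_s$ on $\Cl\cap B_Q$ up to
\[
2(K_1+2S)/\sigma'+2S .
\]
If $k\geq3$, this is a constant that depends only on $\sigma,p,S$ and the $\lambda_s$, and we take it as $K$. If $k=2$, it is at most $m^{1/200}$ when $c$ is small. Lemma~\ref{lem:minima} leaves at most $L^k/\sqrt m$ such vertices in $Q$. Summing over the $O((n/L)^k)$ cubes proves \eqref{eq:patch}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sing}}

\begin{proof}
For $p\geq2$, the functions $d(\cdot,y)^p$ are semiconcave on $\M$, uniformly in $y$ \cite[Chap.~10]{Villani}. That is, for all $z,y$ there is a tangent vector $\xi_y$ at $z$ such that
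\[
d(\exp_zv,y)^p\leq d(z,y)^p+\xi_y\cdot v+O(|v|^2)\qquad\text{for }|v|\leq1 .
\]
Apply Jensen's inequality to each sum in \eqref{eq:product}. For each $z\in V$ we obtain a vector $\xi$ such that, whenever $\exp_zv\in V$,
\[
a(\exp_zv)\geq a(z)\exp\big(-(\xi\cdot v+O(|v|^2))/\epsilon\big).
\]
Let $t=h^{1-\gamma}\leq\sqrt\epsilon$. On the half-ball $\{|v|\leq t,\ \xi\cdot v\leq0\}$, the weights are at least a constant times $a(z)$. By Lemma~\ref{lem:conn}, this half-ball contains at least $N^{-o(1)}(t/h)^k$ vertices of $V$. Hence $a(z)\leq N^{o(1)}(h/t)^k\,a(B(z,t))$. Summing over $z\in A$ and using \eqref{eq:thin},
\[
a(A)\leq N^{o(1)}(h/t)^k\max_x|A\cap B(x,t)|\leq N^{-c+o(1)} .
\]
On the other hand, \eqref{eq:mass} gives $\tilde a(A)\geq\sum_{d(z,y)\geq\sigma}\tilde T_s(z,y)-1/N$ for every $s$. For $\sigma$-separated inputs it gives $\tilde a(A)\geq1-S/N$. Both claims now follow from $\|a-\tilde a\|_1\geq2(\tilde a(A)-a(A))$.
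\end{proof}

\end{document}
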